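# How Many Agents Must an Agent Watch? Observation Complexity of Certified Policies in Scalable MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Rege, Monteleoni and Chen certify locality in average-reward multi-agent reinforcement learning through the matrix $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$, with no interaction graph assumed. Their truncation counts hops in the support of $H^\pi$, however, and one hop may contain every agent. We ask how many agents each agent must observe to reproduce the reward of a certified policy, and we determine the worst-case answer. Suppose the row sums of $H^\pi$ are at most $\lambda<1$, and the column sums of $H^\pi$ and $E^{\mathrm a}$ are at most $\Lambda$. Then $(2+\Lambda)^{\Theta(1/\varepsilon)}$ observations of the current state are necessary and sufficient for loss $\varepsilon$, whatever the population size. The upper bound needs no sparsity, symmetry or mean-field structure, preserves the certificate, and has a version for every $\rho(H^\pi)<1$. The lower bound holds for binary agents, adaptive observation and arbitrarily weak coupling. Without a column bound, an agent may have to watch a constant fraction of the population, even when $\rho(H^\pi)=0$. Access to the last $O(\log(1/\varepsilon))$ steps changes the answer: $\exp(O(\log^2(1/\varepsilon)))$ observations then suffice, with no column bound.

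**Keywords:** Multi-agent reinforcement learning, locality, junta theorems

## 1. Introduction

A policy for $n$ cooperating agents scales only if each agent can act after looking at a small part of the system. Two kinds of structure are known to permit this. On a sparse network, influence decays with distance, and an agent can restrict itself to a $\kappa$-hop ball (Qu et al., 2020). In a mean-field model, the population matters through a histogram, and an agent can estimate that histogram from a sample (Anand et al., 2024, 2026).

Chakraborty et al. (2026) assume neither. Every transition and every policy in their model may depend on all agents. They measure the sensitivity of the environment to states and actions by matrices $E^{\mathrm s}$ and $E^{\mathrm a}$, and that of the policy by $\Pi(\pi)$. They show that influence decays along the support graph of $H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$ when $\rho(H^\pi)<1$. But this graph is complete as soon as all sensitivities are positive, however small. The certificate can then hold with a wide margin while discarding nobody.

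This leaves a basic question. *Does the certificate itself limit the number of agents that an agent has to watch?* We give each agent a budget of $m$ coordinates and compare the best achievable reward with that of the certified policy.

Our first result (Theorem 3) gives loss $O(1/\log m)$. Each agent keeps its most influential inputs and averages out the others. The constant depends on row and column sums, and not on $n$ or on any degree.

This rate looks too slow, because the same operation has error $O(m^{-1/2})$ under a product measure. Our second result (Theorem 5) shows that it is optimal. One step of arbitrarily weak dynamics can encrypt a bit of the previous state. Any $m$ current coordinates are independent of that bit, yet a smooth function of all coordinates responds to it with amplitude of order $1/\log m$.

The encrypted bit was in plain view one step earlier, which suggests looking at the past. Our third result (Theorem 7) shows that this helps in general. For fixed row-sum bound $\lambda<1$ and fixed alphabet size, the results are as follows.

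| What may be read | Column sums | Budget for small loss $\varepsilon$ |
|---|---|---|
| current state | at most $\Lambda$ | $(2+\Lambda)^{\Theta(1/\varepsilon)}$ |
| current state | unrestricted | $\Theta(n)$ |
| last $O(\log(1/\varepsilon))$ steps | unrestricted | $\exp(O(\log^2(1/\varepsilon)))$ |

**Related work.** Guarantees for networked MARL (Qu et al., 2020; Zhang et al., 2023, 2026) are stated in hops, so their observation cost grows with the degree. Subsampling achieves a gap $\widetilde O(m^{-1/2})$ on dense systems whose interactions pass through a weighted empirical distribution (Anand et al., 2024, 2026). To our knowledge, Theorem 3 is the first population-independent budget that uses sensitivity bounds alone. Theorem 5 shows that the polynomial budgets of those models cannot be extended to this generality. Appendix A discusses junta theorems and the origins of our tools.

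## 2. Setup and preliminaries

We use the model of Chakraborty et al. (2026). Agent $i\in[n]$ has a state set and an action set, each of size at most $q\ge2$. Transitions and policies factor:
$$P(s'\mid s,a)=\prod_jP_j(s_j'\mid s,a),\qquad \pi(a\mid s)=\prod_k\pi_k(a_k\mid s).$$
The reward $r(s,a)$ is arbitrary. A policy is *$m$-sparse* if each $\pi_k$ depends on at most $m$ coordinates.

**Oscillations and sensitivities.** For a function $f$ on a product space, $\delta_i(f)$ is the largest change in $f$ caused by changing coordinate $i$ alone. If $f$ takes probability distributions as values, change is measured in total variation. For a function of $(s,a)$, we write $\delta^{\mathrm s}$ and $\delta^{\mathrm a}$ for the two vectors of oscillations. Set
$$E^{\mathrm s}_{ji}=\delta^{\mathrm s}_i(P_j),\qquad E^{\mathrm a}_{jk}=\delta^{\mathrm a}_k(P_j),\qquad \Pi_{ki}=\delta_i(\pi_k),\qquad H=H^\pi=E^{\mathrm s}+E^{\mathrm a}\Pi,$$
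and $p_k=\sum_i\Pi_{ki}$. For a nonnegative matrix $B$, the largest row sum $\|B\|_\infty$ bounds the influence an agent receives. The largest column sum $\|B\|_1$ bounds the influence it exerts.

Coupling coordinates one by one gives
$$\big|\mathbb E_{\otimes\mu_i}f-\mathbb E_{\otimes\nu_i}f\big|\le\sum_i\delta_i(f)\,\mathrm{TV}(\mu_i,\nu_i),\tag{1}$$
and the same holds in total variation for distribution-valued $f$. Let $Pf(s,a)$ be the mean of $f$ at the next state, and let $\pi g(s)$ be the mean of $g(s,\cdot)$ under $\pi(\cdot\mid s)$. Then (1) yields
$$\delta^{\mathrm s}(Pf)\le(E^{\mathrm s})^\top\delta(f),\quad \delta^{\mathrm a}(Pf)\le(E^{\mathrm a})^\top\delta(f),\quad \delta(\pi g)\le\delta^{\mathrm s}(g)+\Pi^\top\delta^{\mathrm a}(g).\tag{2}$$

**Average reward.** For $T^\pi f=\pi(Pf)$, (2) gives the bound $\delta(T^\pi f)\le H^\top\delta(f)$ of Chakraborty et al. If $\rho(H)<1$, then $(T^\pi)^tf$ converges geometrically to a constant, so there is a unique stationary law $d^\pi$. Put $r^\pi=\pi r$ and $\bar r^\pi=d^\pi(r^\pi)$. The series $h^\pi=\sum_t(T^\pi)^t(r^\pi-\bar r^\pi)$ solves the Poisson equation, and
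$$\delta(h^\pi)\le v^\pi:=(I-H^\top)^{-1}b,\qquad b:=\delta^{\mathrm s}(r)+\Pi^\top\delta^{\mathrm a}(r).\tag{3}$$

**Definition 1.** Let $0<\lambda<1$ and $\lambda\le\Lambda\le\infty$. A system $(P,r,\pi)$ is *$(\lambda,\Lambda)$-certified* if
$$\|H\|_\infty\le\lambda,\qquad \|E^{\mathrm a}\|_\infty\le1,\qquad \max\{\|H\|_1,\|E^{\mathrm a}\|_1\}\le\Lambda,\qquad \|b\|_1\le1.$$

The last condition fixes the scale of the reward. An average of bounded rewards $r_i(s_i,a_i)$ has $\|b\|_1=O(1)$ whenever the $p_k$ are bounded.

## 3. Sparse observation without a graph

This section approximates one agent's decision rule and then passes to the reward of the whole system. Appendix B contains the proofs.

For $O\subseteq[n]$, define
$$f^O(s_O)=\mathbb E_{S'\sim d^\pi}\,f(s_O,S'_{-O}).$$
The unobserved coordinates come from an independent stationary sample. This guarantees $\delta(f^O)\le\delta(f)$, which conditional expectation would not.

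**An example with paired agents.** For $j\le m$, let agents $j$ and $m+j$ be noisy copies of the same fair bit, with independent bits for different pairs. Let $f=\frac1m\sum_{j\le m}\mathbf 1\{s_j=s_{m+j}\}$. It concentrates at a value above $1/2$. Keeping $O=[m]$ gives $f^O\equiv1/2$ and a constant error, whereas keeping one coordinate gives error $O(m^{-1/2})$. So the place where we cut matters, and using the entire budget can be a mistake.

We will show that some dyadic cut is good. The relevant constant is
$$\mathcal M=\sum_{t\ge0}\big[\varphi(H^t)+\varphi(H^tE^{\mathrm a})\big],\qquad \varphi(B)=\|B\|_\infty\log_2\Big(2+\frac{q\|B\|_1}{\|B\|_\infty}\Big),\quad\varphi(0)=0.$$
It is finite exactly when $\rho(H)<1$. The terms with $E^{\mathrm a}$ account for action noise: many agents can copy one random action even when $H=0$.

**Proposition 2 (Junta approximation under the stationary law).** *Assume $\rho(H)<1$. Let $f$ map states to distributions on at most $q$ points, and let $m\ge1$. There is a set $O$ with $|O|\le m$ such that*
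$$\mathbb E_{S\sim d^\pi}\mathrm{TV}\big(f(S),f^O(S_O)\big)\le\min\Big\{1,\frac{10\mathcal M}{\log_2(m+1)}\Big\}\|\delta(f)\|_1.$$
*One can take the $\min\{n,2^\ell\}$ coordinates of largest oscillation, for some $\ell\le\log_2m$.*

The proof controls the discarded coordinates uniformly over all values of the retained ones. This can be expensive at a given cut, but each dyadic block of inputs is expensive only for nearby cuts. Averaging over the cuts gives the logarithm.

**Theorem 3 (Sparse policies from the spectral certificate).** *Assume $\rho(H^\pi)<1$. For every $m\ge1$ there is an $m$-sparse product policy $\hat\pi$ with $\Pi(\hat\pi)\preceq\Pi(\pi)$ entrywise and*
$$|\bar r^\pi-\bar r^{\hat\pi}|\le\min\Big\{1,\frac{10\mathcal M}{\log_2(m+1)}\Big\}\,\|v^\pi\|_1.$$
*For a $(\lambda,\Lambda)$-certified system,*
$$\|v^\pi\|_1\le\frac1{1-\lambda},\qquad \mathcal M\le\frac{2\log_2\big((2+q)(2+\Lambda/\lambda)\big)}{(1-\lambda)^2}.$$

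All agents are sparsified at once, and $H^{\hat\pi}\preceq H^\pi$, so the new policy remains certified. The theorem applies in particular to the best policy in a certified class.

## 4. The exponential budget is necessary

For the lower bound we allow stronger competitors. In a *snapshot rule with budget $m$*, each agent reads at most $m$ coordinates of the current state and then acts. It may choose them adaptively. It may also use fresh randomness, which can be shared among agents. Every $m$-sparse policy is such a rule.

The main ingredient is a secret-sharing scheme with sparse encoding. Below, $|\cdot|$ denotes Hamming weight.

**Lemma 4 (A layered secret-sharing scheme).** *Let $\beta\ge2$ and $K\ge1$ be integers, and let $D=672000\beta$. There is an $\mathbb F_2$-linear map from a collection of input bits, one of which is called $z$, to*
$$Y=(Y^1,\dots,Y^K),\qquad Y^\ell\in\mathbb F_2^{D^\ell},$$
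*with the following properties.*

1. *Each output depends on at most $53$ inputs. Each input affects at most $49D$ outputs.*
2. *For uniform inputs, any $\beta^K$ outputs are jointly independent of $z$.*
3. *If two input vectors differ in $z$, their outputs satisfy*
$$\Delta(y,y'):=\max_\ell D^{-\ell}|y^\ell-y'^\ell|\ge1/16.$$

Each level encodes the key of the preceding level and hides the encoding under a longer key. The number of reads needed to unlock $z$ multiplies at every level. In contrast, a function that is $1$-Lipschitz for $\Delta$ has total oscillation at most $1$ per level. Secrecy therefore grows exponentially in $K$, while the sensitivity needed for decoding grows only linearly.

**Theorem 5 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. For all $0<\lambda<1$, $\lambda\le\Lambda<\infty$ and $m\ge2$, there is a $(\lambda,\Lambda)$-certified system with $q=2$, strictly positive transitions and $H^2=0$, in which every snapshot rule $\mu$ with budget $m$ satisfies*
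$$\bar r^\pi-\bar r^\mu\ge c\lambda^2\min\Big\{1,\frac{\log(2+\Lambda)}{\log m}\Big\}.$$
*For $\Lambda=m$, the system has $O_\lambda(m)$ agents.*

The proof, in Appendix C, runs the scheme in one step of the dynamics. Each input is represented by a majority of many agents, which makes the column sums small. Each output is reported by many unreliable agents, which makes the row sums small. The reward asks the team to track a smooth decoder of $z$. This reward depends on many coordinates, as the model permits.

Theorems 3 and 5 together determine the worst case.

**Corollary 6 (Observation complexity).** *Fix $\lambda\in(0,1)$ and $q\ge2$. For $\lambda\le\Lambda<\infty$ and $m\ge2$, the worst-case loss of the best $m$-sparse policy, over $(\lambda,\Lambda)$-certified systems of all sizes, is*
$$\Theta_{\lambda,q}\Big(\min\Big\{1,\frac{\log(2+\Lambda)}{\log m}\Big\}\Big).$$
*The same holds for snapshot rules. For all sufficiently small $\varepsilon$, the budget required for loss $\varepsilon$ is $(2+\Lambda)^{\Theta_{\lambda,q}(1/\varepsilon)}$.*

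**The two extremes.** At $\Lambda=\lambda$, both row and column sums can be as small as we please, and the budget is still exponential in $1/\varepsilon$. At $\Lambda=m$, the spectral radius is zero and the row sums are small, but watching a fixed fraction of the population still leaves a constant loss. Thus neither $\rho(H)$ nor $\|H\|_\infty$ alone bounds the observation cost.

## 5. Trading breadth for memory

Now let an agent read entries of the recent trajectory. Each individual state or action at each time counts as one observation.

**Theorem 7 (Sparse policies with short memory).** *Consider a $(\lambda,\infty)$-certified system and $0<\varepsilon\le1/2$. Put*
$$L=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\lambda)}\Big\rceil,\qquad G=\lceil q/\varepsilon^2\rceil.$$
*There is a time-homogeneous, history-dependent product policy in which each agent reads a fixed set of at most $2G^{2L}$ entries from the current state and the preceding $L$ steps. From every initial history, its trajectory satisfies*
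$$\limsup_{t\to\infty}\big|\mathbb E\,r(\hat S^t,\hat A^t)-\bar r^\pi\big|\le\frac{3\varepsilon}{(1-\lambda)^2}.$$

The construction works backward in time. In each layer it records the most influential variables and replaces the rest by their conditional law given the layer before. The number recorded grows geometrically, which pays for uniformity over everything recorded so far. After $L$ steps the remaining influence is negligible. Appendix D gives the details.

For a fixed small accuracy and unrestricted column sums, memory therefore lowers the worst-case budget from linear in $n$ to constant.

## 6. Conclusion

Sensitivity bounds limit how many agents must be observed, even when the support graph is complete. For policies that use only the current state, the cost is $(2+\Lambda)^{\Theta(1/\varepsilon)}$, and weaker coupling does not make it polynomial. A short memory makes it quasi-polynomial and removes the dependence on $\Lambda$.

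These are structural results, and their benchmark is a certified policy. We give no algorithm for learning the best such policy and have not optimized the constants. We do not know whether the budget in Theorem 7 can be made polynomial.

## Appendix A. Related work

Jackson and Lacker (2023) also go beyond mean-field structure. They compare full-information controls with controls that see only the agent's own state, for convex diffusion problems. Their gap is governed by mixed derivatives of the cost. Here the interaction strength is fixed and the observation budget varies.

Proposition 2 belongs to the family of junta theorems, which includes those of Friedgut (1998) and Austin (2013) for product measures. Koehler et al. (2023) prove influence inequalities for bounded-degree Markov random fields satisfying a log-Sobolev inequality.

Under our worst-case oscillation hypothesis, product measures give error $O(m^{-1/2})$ by bounded differences. The same argument works for Gibbs measures whose Dobrushin row and column sums are bounded below one. They concentrate (Külske, 2003), and the condition survives conditioning (see Dagan et al., 2019). Stationary laws of parallel dynamics can also concentrate (see Chazottes et al., 2026). Inequality (8) below shows that their junta approximation is nevertheless exponentially worse, even at arbitrarily weak coupling.

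Our upper bounds use the martingale method (McDiarmid, 1989; Kontorovich and Raginsky, 2016) and the $\ell_1+\ell_2$ splitting familiar from Montgomery-Smith (1990). Property 2 of Lemma 4 is bounded indistinguishability (Bogdanov et al., 2016), which Bogdanov et al. (2022) study for simple sources. The construction borrows secret sharing from linear codes (Massey, 1993), the masking of a codeword by a key (Juels and Wattenberg, 1999), and distance amplification and cascading by expanders (Alon et al., 1992; Spielman, 1996).

## Appendix B. Proofs from Section 3

### B.1 Two maximal inequalities

For $u>0$ and a nonnegative vector $c$, define
$$\Psi_u(c)=\inf\big\{\|c'\|_1+\sqrt u\,\|c''\|_2:\ c\le c'+c'',\ c',c''\ge0\big\}.$$
This functional is monotone and subadditive in $c$.

**Lemma 8 (Independent coordinates).** *Let $X$ have independent coordinates in finite sets. Let $\mathcal F$ be a family of at most $e^{2u}$ real functions, each with $\delta(f)\le c$. Then*
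$$\mathbb E\max_{f\in\mathcal F}\,[f(X)-\mathbb Ef(X)]\le\Psi_u(c).$$

*Proof.* Fix a splitting $c\le c'+c''$ and put
$$\tilde f(x)=\min_y\Big\{f(y)+\sum_ic_i''\mathbf 1\{x_i\ne y_i\}\Big\}.$$
Then $\delta(\tilde f)\le c''$ and $f-\|c'\|_1\le\tilde f\le f$. Hence $f-\mathbb Ef\le\|c'\|_1+\tilde f-\mathbb E\tilde f$.

McDiarmid's inequality, in its moment form, states that $\mathbb Ee^{\theta(\tilde f-\mathbb E\tilde f)}\le e^{\theta^2\|c''\|_2^2/8}$ for all $\theta>0$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E\max_f(\tilde f-\mathbb E\tilde f)\le\frac{2u}\theta+\frac{\theta\|c''\|_2^2}{8}.$$
The infimum over $\theta$ is $\sqrt u\,\|c''\|_2$. ∎

Let $\mathcal B$ be the list of matrices $H^t$ and $H^tE^{\mathrm a}$, $t\ge0$, counted with multiplicity.

**Lemma 9 (Stationary coordinates).** *Assume $\rho(H)<1$, and let $\mathcal F$ be a family of functions of the state as in Lemma 8. Then*
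$$\mathbb E_{S\sim d^\pi}\max_{f\in\mathcal F}\,[f(S)-d^\pi(f)]\le\sum_{B\in\mathcal B}\Psi_u(B^\top c).$$

*Proof.* Take a stationary trajectory indexed by nonpositive times, and set $f_t=(T^\pi)^tf$. Since $f_t\to d^\pi(f)$ uniformly, $f(S^0)-d^\pi(f)$ is the sum over $t\ge0$ of
$$\big[f_t(S^{-t})-Pf_t(S^{-t-1},A^{-t-1})\big]+\big[Pf_t(S^{-t-1},A^{-t-1})-f_{t+1}(S^{-t-1})\big].$$

Given $(S^{-t-1},A^{-t-1})$, the first bracket is a centered function of the independent coordinates of $S^{-t}$. By (2), its oscillations are at most $(H^t)^\top c$. Given $S^{-t-1}$, the second bracket is a centered function of independent actions, with oscillations at most $(H^tE^{\mathrm a})^\top c$.

Both brackets decay geometrically in sup norm. Bound the maximum of the sum by the sum of the maxima, and apply Lemma 8 conditionally to each. ∎

### B.2 Proof of Proposition 2

Write $c=\delta(f)$. Every $O$ has error at most $\|c\|_1$, so only the logarithmic bound needs proof. Order the coordinates so that $c_1\ge c_2\ge\cdots$, with $c_i=0$ for $i>n$. Let $O_\ell=[\min\{n,2^\ell\}]$, and let $\mathrm{err}_\ell$ be its approximation error.

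For $j\ge0$, let $c^{(j)}$ be the restriction of $c$ to $2^j<i\le2^{j+1}$, and put $w_j=2^jc_{2^j}$. Since $c$ is nonincreasing,
$$\|c^{(j)}\|_1\le w_j,\qquad\|c^{(j)}\|_\infty\le2^{-j}w_j,\qquad\sum_jw_j\le2\|c\|_1.$$

For each assignment $y$ to $O_\ell$ and each subset $Z$ of the output alphabet, consider the function $s\mapsto f(y,s_{-O_\ell})(Z)$. Its stationary mean is $f^{O_\ell}(y)(Z)$, and its oscillations are at most $\sum_{j\ge\ell}c^{(j)}$. There are at most $q^{2^\ell}2^q\le e^{2q2^\ell}$ such functions. The largest of their centered values dominates $\mathrm{TV}(f(S),f^{O_\ell}(S_{O_\ell}))$, as we see by taking $y=S_{O_\ell}$. Lemma 9 and subadditivity give
$$\mathrm{err}_\ell\le\sum_{B\in\mathcal B}\sum_{j\ge\ell}\Psi_{q2^\ell}(B^\top c^{(j)}).\tag{4}$$

Fix $B\ne0$, and put $a=\|B\|_\infty$ and $x=q\|B\|_1/a$. We have
$$\|B^\top c^{(j)}\|_1\le aw_j,\qquad\|B^\top c^{(j)}\|_\infty\le\|B\|_12^{-j}w_j.$$
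Using the two trivial splittings and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, we obtain
$$\Psi_{q2^\ell}(B^\top c^{(j)})\le aw_j\min\big\{1,\sqrt{x2^{\ell-j}}\big\}.$$
Moreover,
$$\sum_{i\ge0}\min\{1,\sqrt{x2^{-i}}\}\le\big\lceil\max\{0,\log_2x\}\big\rceil+\frac1{1-2^{-1/2}}\le5\log_2(2+x).$$
Summing (4) over $\ell$ therefore gives $\sum_{\ell\ge0}\mathrm{err}_\ell\le10\mathcal M\|c\|_1$. There are $\lfloor\log_2m\rfloor+1\ge\log_2(m+1)$ indices with $2^\ell\le m$. One of them satisfies the claimed bound. ∎

### B.3 Proof of Theorem 3

Put $\eta=\min\{1,10\mathcal M/\log_2(m+1)\}$. Apply Proposition 2 to each $\pi_k$, obtaining a set $O_k$, and let $\hat\pi_k=\pi_k^{O_k}$. Then
$$\Pi(\hat\pi)\preceq\Pi,\qquad\mathbb E_{d^\pi}\mathrm{TV}(\pi_k,\hat\pi_k)\le\eta p_k.$$
In particular $H^{\hat\pi}\preceq H$, so (3) applied to $\hat\pi$ gives $\delta(h^{\hat\pi})\le v^\pi$.

Let $Q=r+Ph^{\hat\pi}$. The Poisson equation says that $\hat\pi Q=h^{\hat\pi}+\bar r^{\hat\pi}$. Stationarity gives $d^\pi(\pi Q)=\bar r^\pi+d^\pi(h^{\hat\pi})$. Subtracting and using (1),
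$$|\bar r^\pi-\bar r^{\hat\pi}|=|d^\pi(\pi Q-\hat\pi Q)|\le\eta\sum_kp_k\delta_k^{\mathrm a}(Q)=\eta\,\|\Pi^\top\delta^{\mathrm a}(Q)\|_1.$$
By (2),
$$\Pi^\top\delta^{\mathrm a}(Q)\le\Pi^\top\delta^{\mathrm a}(r)+(E^{\mathrm a}\Pi)^\top v^\pi\le b+H^\top v^\pi=v^\pi.$$
This proves the first assertion.

For a certified system, $\|v^\pi\|_1\le\sum_t\lambda^t\|b\|_1\le(1-\lambda)^{-1}$. The function $a\log_2(2+qa'/a)$ increases in both $a$ and $a'$. The matrices $H^t$ and $H^tE^{\mathrm a}$ have row sums at most $\lambda^t$, and column sums at most $\Lambda^t$ and $\Lambda^{t+1}$ respectively. Each therefore contributes at most
$$(t+1)\lambda^t\log_2\big((2+q)(2+\Lambda/\lambda)\big)$$
to $\mathcal M$. Summing over $t$ completes the proof. ∎

## Appendix C. Proofs from Section 4

### C.1 Two combinatorial ingredients

**Lemma 10 (Spreading).** *For every $M\ge1$ there are permutations $\sigma_1,\dots,\sigma_{48}$ of $[M]$ with the following property. Whenever $A\subseteq[M]$ and $|A|\ge M/16$, at least $M/2$ points $v$ have $\sigma_i(v)\in A$ for some $i$.*

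*Proof.* Choose the permutations independently and uniformly. Fix such an $A$ and a set $Z$ with $|Z|>M/2$. The probability that all $48$ images of $Z$ miss $A$ is at most $(15/16)^{24M}\le e^{-3M/2}$. There are at most $4^M$ pairs $(A,Z)$, and $4e^{-3/2}<1$. ∎

**Lemma 11 (One block).** *Let $R=67200\beta$ and $D=10R$. There are matrices $U\in\mathbb F_2^{D\times48}$ and $V\in\mathbb F_2^{D\times R}$ such that:*

- *every row of $V$ has weight at most $4$;*
- *any $48\beta$ rows of $V$ are linearly independent;*
- *$|Ux+V\omega|\ge D/4$ for all $x\ne0$ and all $\omega$.*

*Proof.* Choose the rows of $V$ independently, each as a sum of four independent uniform basis vectors. A given set of $s$ rows sums to zero only if its $4s$ indices can be matched in equal pairs. This has probability at most $(4s-1)!!\,R^{-2s}\le(4s/R)^{2s}$. Since $48\beta=R/1400$, the probability of a forbidden dependence is at most
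$$\sum_{s=1}^{48\beta}\binom{10R}{s}\Big(\frac{4s}R\Big)^{2s}\le\sum_{s=1}^{48\beta}\Big(\frac{160es}{R}\Big)^s<\sum_{s\ge1}3^{-s}<1.$$

Fix a good $V$ and choose $U$ uniformly. For $x\ne0$, the vector $Ux+V\omega$ is uniform. By Hoeffding's inequality, its weight is below $D/4$ with probability at most $e^{-D/8}$. Finally, $2^{48+R}e^{-10R/8}<1$. ∎

### C.2 Proof of Lemma 4

Put $n_\ell=D^\ell$. The inputs are:

- the secret $x^0=z$;
- keys $x^\ell\in\mathbb F_2^{n_\ell}$ for $1\le\ell<K$;
- masks $\omega_v^\ell\in\mathbb F_2^R$ for $1\le\ell\le K$ and $v\in[n_{\ell-1}]$.

Set $x^K=0$. Divide vectors of length $n_\ell$ into blocks of length $D$, indexed by $v\in[n_{\ell-1}]$. Using Lemma 10 on $[n_{\ell-1}]$, write $x^{\ell-1}_{\sigma(v)}=(x^{\ell-1}_{\sigma_i(v)})_{i\le48}$. Define block $v$ of level $\ell$ by
$$Y^\ell_{[v]}=Ux^{\ell-1}_{\sigma(v)}+V\omega_v^\ell+x^\ell_{[v]}.\tag{5}$$

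*Sparsity.* An output involves at most $48+4+1$ inputs. An input affects at most $48D+1$ outputs.

*Secrecy.* For uniform inputs, $z$ is independent of a collection of linear forms unless it lies in their span. So suppose that $\sum_\ell\langle\alpha^\ell,Y^\ell\rangle=z$ identically. We show that this identity uses more than $\beta^K$ outputs.

The coefficient of each mask vanishes, so $V^\top\alpha^\ell_{[v]}=0$. Every nonzero block of $\alpha^\ell$ therefore has weight greater than $48\beta$. Since $z$ occurs only at level $1$, we have $\alpha^1\ne0$, and so $|\alpha^1|>\beta$.

Let $1\le\ell<K$. If $\alpha^\ell_i=1$, the key bit $x_i^\ell$ must be cancelled by a nonzero block of $\alpha^{\ell+1}$. Each such block involves at most $48$ bits of $x^\ell$. There are thus at least $|\alpha^\ell|/48$ nonzero blocks, and $|\alpha^{\ell+1}|\ge\beta|\alpha^\ell|$. By induction, $|\alpha^K|>\beta^K$.

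*Distance.* By linearity, it suffices to compare an input with $z=1$ against the zero input. Let $\ell\ge1$ be the first index with $|x^\ell|<n_\ell/16$. It exists because $x^K=0$. Then $|x^{\ell-1}|\ge n_{\ell-1}/16$, so at least half of the blocks have $x^{\ell-1}_{\sigma(v)}\ne0$. Lemma 11 and (5) give
$$|Y^\ell|\ge\frac{n_{\ell-1}}2\cdot\frac D4-|x^\ell|\ge\frac{n_\ell}{16}.\qquad∎$$

### C.3 Proof of Theorem 5

Apply Lemma 4 with $\beta=\lceil2+\Lambda\rceil$ and $K=\lceil\log m/\log\beta\rceil$, so that $m\le\beta^K$. Let $I_j$ be the set of inputs of output $j$.

Put $\nu=10^{-10}$ and $w=10^{10}/\lambda$. Let $N$ be the least odd integer that is at least $(2w/\nu)^2$. Then $N=O(\lambda^{-2})$. A sum $W$ of $N$ fair signs has atoms of mass at most $N^{-1/2}$, so $\mathbb P(|W|<w)\le\nu$.

**The environment.** For each input $i$, create $N$ *source agents*, whose states are fresh independent fair signs at every step. Let $W_i(s)$ be the sum of their states. Feed the bits $\mathbf 1\{W_i(s)>0\}$ into the scheme to obtain $Y(s)$, and set
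$$\chi_j(s)=Y_j(s)\,\min\Big\{1,\ \min_{i\in I_j}\frac{|W_i(s)|}{w}\Big\}.$$
For each output $j$, create $N$ binary *reporters*. Each independently has next state $1$ with probability
$$\frac{\nu+24\chi_j(s)}{N}.$$
Sources and reporters have a single action. We will add deciding agents that have a single state. Thus $E^{\mathrm a}=0$, $H=E^{\mathrm s}$, $H^2=0$, and all transition probabilities are positive.

**The certificate.** Flip one source in group $i$. If the sign of $W_i$ is unchanged, $\chi_j$ changes by at most $2/w$. Otherwise $|W_i|=1$ both before and after, and both values of $\chi_j$ lie in $[0,1/w]$. Every entry of $H$ is therefore at most $48/(Nw)$. Property 1 gives
$$\|H\|_\infty\le\frac{53\cdot48}{w}\le\lambda,\qquad\|H\|_1\le\frac{49D\cdot48}{w}\le\frac{\beta\lambda}4\le\frac{(3+\Lambda)\lambda}4\le\Lambda.$$

**Decoding.** Take a stationary trajectory. From now on, $z$, $Y$ and $W_i$ refer to time $-1$. Let $\tilde Y_j(s)$ be the logical OR of the reporters of output $j$, and write $\tilde Y=\tilde Y(S^0)$. We claim that
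$$\mathbb E\,\Delta(\tilde Y,Y)\le1/64.\tag{6}$$
We use the elementary bound
$$\mathbb E\max_\ell X_\ell\le\max_\ell\mathbb EX_\ell+\Big(\sum_\ell\operatorname{Var}X_\ell\Big)^{1/2}.$$

Call output $j$ *weak* if $|W_i|<w$ for some $i\in I_j$. This event has probability at most $53\nu$. It is independent of the corresponding event for $j'$ unless $I_j$ meets $I_{j'}$, which happens for at most $53\cdot49D$ outputs $j'$. The weak fraction of level $\ell$ therefore has variance at most $53^2\cdot49D\nu/n_\ell$. Since $\sum_{\ell\ge1}D/n_\ell\le2$, the largest weak fraction has expectation at most $53\nu+525\sqrt\nu$.

Condition on the sources at time $-1$. The bits $\tilde Y_j$ are then independent. If $j$ is not weak, $\tilde Y_j\ne Y_j$ has probability at most $\nu$ when $Y_j=0$, and at most $e^{-24}\le\nu$ when $Y_j=1$. The fraction of such errors at level $\ell$ has conditional variance at most $\nu/n_\ell$. The largest such fraction thus has expectation at most $\nu+\sqrt\nu$. As $54\nu+526\sqrt\nu<1/64$, (6) follows.

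Let $F(y)\in[0,1]$ be the $\Delta$-distance from $y$ to the set of outputs with $z=0$. Then $F(Y)=0$ when $z=0$, and $F(Y)\ge1/16$ when $z=1$. Since $z$ is a fair bit and $F$ is $1$-Lipschitz, (6) implies
$$\mathbb E[F(\tilde Y)\mid z=1]-\mathbb E[F(\tilde Y)\mid z=0]\ge\tfrac1{16}-\tfrac2{64}=\tfrac1{32}.$$
Define $f(s)=\frac14+F(\tilde Y(s))/(2NK)$. Each of the $Nn_\ell$ reporters at level $\ell$ changes $f$ by at most $1/(2NKn_\ell)$. Therefore
$$\|\delta(f)\|_1\le\tfrac12,\qquad\mathbb E[f(S^0)\mid z=1]-\mathbb E[f(S^0)\mid z=0]\ge\frac1{64NK}.\tag{7}$$

**The reward and the certified policy.** Add $J=(128NK)^2$ deciding agents with actions in $\{0,1\}$, and let $\bar a$ be their mean action. Set
$$r(s,a)=-|\bar a-f(s)|,\qquad\pi_k(1\mid s)=f(s).$$
Then $\|\delta^{\mathrm s}(r)\|_1\le1/2$, $\|\delta^{\mathrm a}(r)\|_1\le1$ and $p_k\le1/2$. Hence $\|b\|_1\le1$, and the system is $(\lambda,\Lambda)$-certified. Given the state, the mean action under $\pi$ has expectation $f$ and variance at most $1/(4J)$. Thus
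$$\bar r^\pi\ge-\frac1{2\sqrt J}=-\frac1{256NK}.$$

**Snapshot rules.** By symmetry, the signs of the $W_i$ are uniform and independent of their absolute values. Any $m$ coordinates of $S^0$ are functions of at most $m$ bits of $Y$, the absolute values $|W_i|$, and fresh transition noise. By property 2, they are jointly independent of $z$.

Fix the randomness of a snapshot rule. An agent's action is then given by a decision tree of depth at most $m$. Reaching a given leaf is an event involving at most $m$ coordinates, so its probability does not depend on $z$. Consequently the mean action $\bar A$ has the same conditional expectation for $z=0$ and $z=1$.

For any integrable $X$ whose conditional expectation does not depend on $z$, Jensen's inequality and (7) give
$$\mathbb E|X-f(S^0)|\ge\frac12\sum_{\zeta\in\{0,1\}}\big|\mathbb EX-\mathbb E[f(S^0)\mid z=\zeta]\big|\ge\frac1{128NK}.\tag{8}$$
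This applies to every function of $m$ coordinates, so the rate in Proposition 2 is also sharp.

Actions do not affect the state process. Taking $X=\bar A$ in (8) therefore gives
$$\bar r^\pi-\bar r^\mu\ge\frac1{256NK}\ge\frac1{512N}\min\Big\{1,\frac{\log(2+\Lambda)}{\log m}\Big\}.$$
Since $N=O(\lambda^{-2})$, this is the stated bound. If $\Lambda=m$, then $K=1$, and the number of agents is $N(1+R+D)+J=O_\lambda(m)$. ∎

## Appendix D. Proofs from Section 5

We prove Theorem 7 in three steps.

### D.1 Construction

Fix an agent $k$. We define functions $F_t(y;s)$ whose values are distributions on its actions. Here $y$ lists the entries recorded so far, and $s$ stands for the state at lag $t$. A vector $c^t$ will bound the oscillations in $s$, uniformly in $y$. Start with $F_0=\pi_k$ and $c^0=\delta(\pi_k)$.

For $t=0,\dots,L-1$, perform the two half-steps below. If fewer coordinates exist than are requested, take all of them.

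*Half-step $2t$.* Let $O_t$ index the $G^{2t+1}$ largest entries of $c^t$, and let $e^t$ be $c^t$ with those entries set to zero. Record the states in $O_t$ at lag $t$. Average the other state arguments of $F_t$ under $\prod_{j\notin O_t}P_j(\cdot\mid s,a)$, where $(s,a)$ now stands for lag $t+1$. By (2), the result has oscillations at most $(E^{\mathrm s})^\top e^t$ in $s$, and at most $g^t:=(E^{\mathrm a})^\top e^t$ in $a$.

*Half-step $2t+1$.* Let $O'_t$ index the $G^{2t+2}$ largest entries of $g^t$, and let $\tilde g^t$ be $g^t$ with those entries set to zero. Record the actions in $O_t'$ at lag $t+1$. Average the other actions under $\prod_{l\notin O_t'}\pi_l(\cdot\mid s)$. Call the result $F_{t+1}$. By (2), we may take
$$c^{t+1}=(E^{\mathrm s})^\top e^t+\Pi^\top\tilde g^t.$$

Finally set $\hat\pi_k(y)=F_L(y;s^\circ)$ for an arbitrary fixed state $s^\circ$. It reads at most $\sum_{j=1}^{2L}G^j\le2G^{2L}$ entries.

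The averaging weights never depend on recorded entries. The oscillation of $\hat\pi_k$ in a recorded state is therefore at most the corresponding $c_i^t$. In a recorded action it is at most the corresponding $g_l^t$. Put
$$\alpha_k=\sum_t\sum_{i\in O_t}c_i^t,\qquad\alpha_k'=\sum_t\sum_{l\in O_t'}g_l^tp_l.$$
The recursion gives
$$\|c^{t+1}\|_1+\sum_{l\in O_t'}g_l^tp_l=\|H^\top e^t\|_1\le\lambda\Big(\|c^t\|_1-\sum_{i\in O_t}c_i^t\Big).$$
Iterating this, using $\|E^{\mathrm a}\|_\infty\le1$, and also summing it over $t$, we obtain
$$\|g^t\|_1\le\|c^t\|_1\le\lambda^tp_k,\qquad\lambda\alpha_k+\alpha_k'\le\lambda p_k.\tag{9}$$

### D.2 Accuracy along the original trajectory

Evaluate all of these functions on a stationary trajectory of $\pi$. Consider half-step $j\in\{2t,2t+1\}$. Condition on all earlier layers of the trajectory and on the entries being recorded in this half-step. The variables being averaged are then independent and have exactly the laws used in the average.

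At most $2G^j$ entries were recorded in previous half-steps. They occur later in time and may depend on the variables being averaged, so we maximize over their values. We also maximize over subsets of the action set. This gives a family of at most $q^{2G^j}2^q\le e^{2qG^j}$ real functions.

Removing the $G^{j+1}$ largest entries from a nonnegative vector of $\ell_1$ norm at most $\lambda^tp_k$ leaves $\ell_2$ norm at most $\lambda^tp_kG^{-(j+1)/2}$. By Lemma 8, the expected total variation error of this half-step is at most
$$\sqrt{qG^j}\cdot\lambda^tp_kG^{-(j+1)/2}\le\varepsilon\lambda^tp_k.$$
Substituting $s^\circ$ at the end costs at most $\|c^L\|_1\le\varepsilon p_k$. If $\mathsf y$ denotes the recorded entries of the stationary trajectory, then
$$\mathbb E\,\mathrm{TV}\big(\pi_k(\cdot\mid S^0),\hat\pi_k(\mathsf y)\big)\le\eta p_k,\qquad\eta:=\frac{3\varepsilon}{1-\lambda}.\tag{10}$$

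### D.3 Closing the loop

Couple a stationary trajectory of $\pi$ with a trajectory of $\hat\pi$ started from any history. Given the joint past, couple the actions maximally and independently across agents, and then do the same for the next states. Agents with $p_k=0$ never disagree in action. Define
$$\xi_{\mathrm s}=\limsup_t\max_j\mathbb P(S_j^t\ne\hat S_j^t),\qquad \xi_{\mathrm a}=\limsup_t\max_{k:\,p_k>0}\frac{\mathbb P(A_k^t\ne\hat A_k^t)}{p_k},$$
with an empty maximum equal to zero. Both quantities are finite.

The definitions of the sensitivities give
$$\mathbb P(S_j^{t+1}\ne\hat S_j^{t+1})\le\sum_iE^{\mathrm s}_{ji}\,\mathbb P(S_i^t\ne\hat S_i^t)+\sum_lE^{\mathrm a}_{jl}\,\mathbb P(A_l^t\ne\hat A_l^t).$$
Since $\sum_iE^{\mathrm s}_{ji}+\sum_lE^{\mathrm a}_{jl}p_l\le\lambda$, we get $\xi_{\mathrm s}\le\lambda\max\{\xi_{\mathrm s},\xi_{\mathrm a}\}$. Hence $\xi_{\mathrm s}\le\lambda\xi_{\mathrm a}$.

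For the actions, compare $\pi_k$ with $\hat\pi_k$ on the original history using (10). Then compare $\hat\pi_k$ on the two histories using its oscillation bounds. With (9), this gives
$$\limsup_t\mathbb P(A_k^t\ne\hat A_k^t)\le\eta p_k+\alpha_k\xi_{\mathrm s}+\alpha_k'\xi_{\mathrm a}\le p_k(\eta+\lambda\xi_{\mathrm a}).$$
Therefore $\xi_{\mathrm a}\le\eta/(1-\lambda)$. Finally,
$$\limsup_t\big|\mathbb E\,r(\hat S^t,\hat A^t)-\bar r^\pi\big|\le\|\delta^{\mathrm s}(r)\|_1\xi_{\mathrm s}+\sum_k\delta_k^{\mathrm a}(r)\,p_k\,\xi_{\mathrm a}\le\|b\|_1\xi_{\mathrm a}\le\frac{3\varepsilon}{(1-\lambda)^2}.\qquad∎$$
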